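# The Price of Primacy in Paper Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference system steers bids by choosing the order in which each reviewer sees the papers, and it must do so without knowing who else will log in. We ask how the cost of this ignorance depends on how fast attention decays down the list. Existing guarantees, $1/2$ for greedy rules and $1-1/e$ for the best online rules, do not use the decay at all.

We first determine the exact worst-case ratio of the SUPER\* algorithm of Fiez, Shah and Ratliff, with zero heuristic, for every attention curve. For their logarithmic curve it is $0.77049\ldots$, over all similarity matrices and concave gains. We then characterize the optimal online ratio for every power-law curve, in the limit where papers need many bids, and give an algorithm that attains it. For binary similarities the ratio is given by an arcsine law, and for the curve $1/\sqrt k$ it equals $1/2+1/\pi$. Two familiar features of online matching fail for this curve: real-valued similarities are strictly harder than binary ones, and showing the least-served papers first is strictly suboptimal.

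## 1 Introduction

Reviewers bid more readily on papers that appear early in a list (Cabanac and Preuss, 2013). Fiez, Shah and Ratliff (2020) turned this primacy effect into a design tool. Their algorithm SUPER\* orders the papers for each arriving reviewer so as to combine two goals, collecting enough bids on every paper and showing the reviewer relevant papers. They prove that it is optimal one reviewer at a time. For nonlinear gains, their global guarantees concern nearly block-diagonal similarities and reviewers who bid only on the first paper shown.

Their experiments take place in a different regime. There, position $k$ receives attention $1/\log_2(k+1)$ or $1/\sqrt k$, and in one experiment a quarter of the reviewers never arrive. Under such curves a paper that is wrongly moved down the list keeps part of its exposure. This suggests a question:

> *Given the attention curve, exactly how much is lost by ordering the papers without knowing which reviewers are still to come?*

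The two extremes are understood. If attention is constant, nothing is lost. If it is confined to the first position, the problem is online matching, and the optimal ratio for large capacities is $1-1/e$. We study the curves in between. Table 1 shows the outcome for the two curves of Fiez et al.

| | First position only (classical) | $1/\sqrt k$ | $1/\log_2(k+1)$ |
|---|---|---|---|
| SUPER\*, zero heuristic | $1/2$ | $1/\sqrt2$ | $0.77049\ldots$ |
| Best online algorithm | $1-1/e$ | $\rho(\frac12)\in[\frac{10}{13},\frac12+\frac1\pi)$ | in $[0.8,0.884]$ |
| Best online, binary similarities | $1-1/e$ | $\frac12+\frac1\pi=0.818\ldots$ | in $[0.8,0.884]$ |

*Table 1: Worst-case ratios. The last two rows are for a bid target tending to infinity.*

### 1.1 Our contributions

**Algorithm design (Section 3).** We give an algorithm, SHADOW, that sorts papers by a weight of the same form as in SUPER\*. The priority of a paper depends on the competition it has faced as well as on the exposure it has received.

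**The exact ratio of SUPER\* (Section 4.1).** For every curve and every number of papers, we give a formula for the worst-case ratio of SUPER\* with zero heuristic. The guarantee needs no assumption on the similarities or on the number of bids.

**The optimal online ratio (Section 4.2).** For power-law curves, we prove matching upper and lower bounds. Their common value is a variational problem in one monotone function, which we solve in closed form for binary similarities.

**Suboptimality of balancing (Section 4.3).** For the curve $1/\sqrt k$, every rule that lists equally relevant papers in increasing order of bids has limiting ratio below $0.74$, even on binary matrices. SHADOW guarantees $0.769$ on all matrices.

### 1.2 Related Work

With bids replaced by their expectations, our problem is a multi-slot AdWords problem. The ratio $1-1/e$ goes back to Karp et al. (1990), Kalyanasundaram and Pruhs (2000) and Mehta et al. (2007). It extends to several slots and to concave objectives (Buchbinder et al., 2007; Devanur and Jain, 2012; Devanur et al., 2013; Patton, 2026). Greedy rules are $1/2$-competitive with stochastic outcomes (Chan and Farias, 2009; Udwani, 2024). Better constants are known under degree conditions (Naor and Wajc, 2014) or bounded curvature of the objective (Conforti and Cornuéjols, 1984). We assume neither, and we know of no earlier tight ratio expressed through the attention curve.

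Banerjee et al. (2026a,b) prove that water-filling is minimax optimal when requests may be arbitrary polymatroid bases. Our requests with binary similarities are of this type. Their worst cases use simplex requests, which a fixed power-law curve excludes, and Theorem 5 shows that optimality does not survive this restriction.

Our priorities can be read as posterior probabilities. Kesselheim et al. (2026) use minimax duality and posterior martingales to recover $1-1/e$ for online allocation. Turning a martingale inequality into a potential function is the idea of the Burkholder method (Foster et al., 2018). Our hard instances interleave copies of the triangular instance of Karp et al.

If the set of participants is known, one can instead round a linear program and lose only the Poisson concavity ratio (Barman et al., 2021), which tends to one for large bid targets. None of our guarantees uses this knowledge. Rozencweig et al. (2023) study interventions in bidding experimentally.

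## 2 Problem Formulation

There are $d\ge2$ papers and a pool of reviewers with known similarities $S_{i,j}\in[0,1]$. We use the decomposable model of Fiez et al. (2020, Section 3.3).

**Reviewer bidding model.** Fix an *attention curve* $1=w_1\ge w_2\ge\dots\ge0$. If reviewer $i$ sees paper $j$ in position $\pi_i(j)$, the reviewer bids on it with probability $S_{i,j}w_{\pi_i(j)}$, independently of everything else.

**Gain function (objective).** Let $g_{i,j}$ be the number of bids on paper $j$ after $i$ arrivals, and let $g_j$ be the final number. The gain is
$$\mathcal G=\sum_j\gamma_p(g_j)+\sum_{i,j}\ell_{i,j}w_{\pi_i(j)},\qquad \ell_{i,j}=\lambda\gamma_r^S(S_{i,j}).$$
Here $\gamma_p\ge0$ is non-decreasing and concave, $\gamma_r^S\ge0$ is non-decreasing, and $\lambda\ge0$. The *capped gain* with integer target $r\ge1$ is $\gamma_p(g)=\min\{g,r\}$.

**Arrivals and benchmark.** A subset of the pool arrives in some order, and we number its members $1,\dots,n$. The subset and the order are fixed in advance but hidden from an online algorithm. The benchmark $\mathrm{OPT}$ is the best expected gain of an adaptive policy that knows both. An algorithm has *ratio* $c$ if $\mathbb E[\mathcal G]\ge c\cdot\mathrm{OPT}$ on every instance.

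For the capped gain, let $\mathrm{CR}_r$ be the supremum of the ratios of online algorithms, where instances range over all $d$, $S$, $\lambda$, $\gamma_r^S$ and arrival sequences. A matrix is *binary* if each row takes at most one nonzero value. Let $\mathrm{CR}^{\rm bin}_r$ be the same supremum for binary matrices.

**SUPER\*.** With zero heuristic, SUPER\* shows reviewer $i$ the papers in decreasing order of
$$\alpha_{i,j}=S_{i,j}\Delta(g_{i-1,j})+\ell_{i,j},\qquad \Delta(g)=\gamma_p(g+1)-\gamma_p(g).$$

**Notation.** Let $W(k)=w_1+\dots+w_k$, with $W(0)=0$ and linear interpolation between integers. Products of vectors are coordinatewise. For $z\in\mathbb R^d_{\ge0}$ write
$$\|z\|=\max_\pi\sum_jz_jw_{\pi(j)}=\int_0^\infty W\big(\#\{j:z_j>t\}\big)\,dt .$$
For $a\in(0,1)$, call the curve *$a$-flat* if $W(x)/x^a$ is non-decreasing. The power law $w_k=k^{a-1}$ is $a$-flat, and the logarithmic curve $w_k=1/\log_2(k+1)$ is $\frac35$-flat (Appendix B.1).

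## 3 Algorithm

This section concerns the capped gain and an $a$-flat curve.

### 3.1 Price Profiles

A *profile* is a non-decreasing function $b:(0,\infty)\to[0,1]$ that vanishes on $(0,1]$. With $U$ uniform on $(0,1)$, set
$$Y_\psi=b\Big(\frac U{1-\psi}\Big)\quad(0\le\psi<1),\qquad Y_1=1 .$$
A *panel* is a finite sequence $\boldsymbol\psi=(\psi_1,\dots,\psi_N)$ in $(0,1]$. Define
$$K(b)=\int_0^\infty(1-b(u))\,du,\qquad 
\Lambda(b;\boldsymbol\psi)=\int_0^\infty\Big(\frac1N\sum_{j=1}^N\mathbb P(Y_{\psi_j}>t\psi_j)\Big)^a dt .$$

A profile is *$R$-admissible* if $K(b)\le R$ and $\Lambda(b;\boldsymbol\psi)\le R$ for every panel. It is *weakly $R$-admissible* if the second condition is required only for panels of length one. Put
$$\rho(a)=\sup\{1/R:\text{ an $R$-admissible profile exists}\},\tag{1}$$
and define $\rho_{\rm bin}(a)$ likewise with weak admissibility.

For example, let $R=e/(e-1)$ and $b(u)=\min\{1,R(1-1/u)^+\}$. Then $K(b)=R$ and $Y_\psi\le R\psi$, so $\rho(a)\ge1-1/e$ for every $a$.

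When $K(b)<\infty$, let $u_b(y)\in[1,\infty)$ be the length of $\{u:b(u)\le y\}$ for $0<y<1$. Then
$$K(b)=\int_0^1u_b(y)\,dy\ge1,\qquad Q(\psi,y):=\mathbb P(Y_\psi>y)=\big(1-(1-\psi)u_b(y)\big)^+ .\tag{2}$$

### 3.2 Intuition Behind the Algorithm

Imagine that each paper has a hidden label $u$, and that papers with $u\le1$ are *popular*: later reviewers will fill them whatever we do. If the label is uniform on $(0,1/(1-\psi))$, a bid obtained now is useful with probability $\psi$. The benchmark knows the label and values the bid at $b(u)$. The quantity $\Lambda$ measures how much this knowledge improves a single ordering, and $K$ is the cost of certifying these values in the dual linear program.

An actual instance has no labels. The algorithm therefore keeps, for each paper $j$ and each possible value $y$, a *shadow count* $L_j(y)$. It estimates the bids that the benchmark would have collected on $j$ had it valued them at $y$. A paper gains priority when its shadow counts grow and loses priority when it is shown.

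### 3.3 Formal Algorithm Description

> **Algorithm 1: SHADOW**
>
> **Input:** target $r$, profile $b$, number $R\ge K(b)$, accuracy $\varepsilon>0$.
>
> 1. For every paper set $x_j=0$ and $L_j\equiv0$ on $(0,1)$.
> 2. When reviewer $i$ arrives, let $T_i=\lceil(iR/\varepsilon)^2\rceil$ and $\delta=1/T_i$. Perform the following step $T_i$ times.
>    - (a) For every $j$, let $\psi_j\in[0,1]$ minimize the convex function
>    $$\phi_j(\psi)=R\big[(1-\psi)r+\psi x_j\big]+\int_0^1Q(\psi,y)\,(r-L_j(y))^+dy+\varepsilon\psi^2 .$$
>    - (b) Let $\pi$ sort the papers in decreasing order of $S_{i,j}\psi_j+\ell_{i,j}$.
>    - (c) Let $M(t)=\sum_j\mathbb P(S_{i,j}Y_{\psi_j}+\ell_{i,j}>t)$ and $\eta(t)=w_{\lfloor M(t)\rfloor+1}$.
>    - (d) Add $\delta S_{i,j}w_{\pi(j)}$ to $x_j$, and add $\delta S_{i,j}\,\eta(S_{i,j}y+\ell_{i,j})$ to $L_j(y)$.
>
>    Show reviewer $i$ one of these $T_i$ orderings, chosen uniformly at random.

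Thus $x_j$ is the expected number of bids on paper $j$. With an arbitrarily small loss in the ratio, the algorithm uses polynomially many arithmetic operations (Appendix B.3).

## 4 Theoretical Results

The proofs are in Appendix A.

### 4.1 The Exact Ratio of SUPER\*

For positive integers $k$ and $m$, compare the attention given to one list of $k+m$ papers with that given to two separate lists:
$$\kappa_d=\min_{k+m\le d}\frac{W(k+m)}{W(k)+W(m)} .$$

**Theorem 1.** *Fix any attention curve and any $d\ge2$.*

*(a) SUPER\* with zero heuristic satisfies $\mathbb E[\mathcal G]\ge\kappa_d\cdot\mathrm{OPT}$ for every concave gain, similarity matrix, arrival sequence and $\lambda\ge0$.*

*(b) No larger constant is valid, even for capped gains with $\lambda=0$ and with every reviewer arriving.*

**Corollary 1.** *For the logarithmic curve and $d\ge10$, $\kappa_d=W(10)/(2W(5))=0.77049\ldots$ For $w_k=k^{a-1}$, $\inf_d\kappa_d=2^{a-1}$.*

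In particular, under the default configuration of Fiez et al., their algorithm with zero heuristic always obtains at least $77\%$ of the optimal expected gain.

### 4.2 The Optimal Online Ratio

**Theorem 2.** *Let the curve be $a$-flat and let $b$ be $R$-admissible. For the capped gain, SHADOW satisfies*
$$\mathbb E[\mathcal G]\ge\Big(1-\frac1{2\sqrt r}\Big)\frac{\mathrm{OPT}-2d\varepsilon}{R}.$$
*For binary matrices, weak admissibility suffices.*

For power laws, no algorithm does better in the limit.

**Theorem 3.** *Let $w_k=k^{a-1}$ with $0<a<1$. Then*
$$\lim_{r\to\infty}\mathrm{CR}_r=\rho(a),\qquad\lim_{r\to\infty}\mathrm{CR}_r^{\rm bin}=\rho_{\rm bin}(a).$$

To evaluate these constants, let $\sigma=\sin(\pi a)/(\pi a)$ and define $\theta_a\in(0,1)$ by
$$\sigma\int_0^{\theta_a}\theta^{-a}(1-\theta)^{a-1}d\theta=1.\tag{3}$$
That is, $\theta_a$ is the $a$-quantile of the generalized arcsine law $\mathrm{Beta}(1-a,a)$.

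**Theorem 4.** *For every $a\in(0,1)$:*

*(a) $\rho_{\rm bin}(a)=a+\sigma\,\theta_a^{1-a}(1-\theta_a)^a$, and in particular $\rho_{\rm bin}(\frac12)=\frac12+\frac1\pi$;*

*(b) $\rho(a)<\rho_{\rm bin}(a)$.*

*Moreover,*

*(c) $\rho(\frac12)\ge\frac{10}{13}$ and $\rho(\frac35)\ge\frac45$.*

Part (b) contrasts with the single-slot case, where $b$-matching and small-bid AdWords have the same optimal ratio. By part (c), SHADOW improves on the worst case of SUPER\* for both curves of Fiez et al. when $r$ is large.

### 4.3 Suboptimality of Balancing

Consider an arriving row with entries in $\{0,1\}$, whose papers of similarity one all have fewer than $r$ bids. Call an algorithm *balancing* if it always lists these papers first, in increasing order of bids. Examples are water-filling, the similarity baseline of Fiez et al., and the rule of Mehta et al. with any strictly decreasing trade-off function.

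**Theorem 5.** *For $w_k=1/\sqrt k$ and the capped gain, every balancing algorithm has ratio at most*
$$\frac2\pi\arctan\Big(\sinh\frac\pi2\Big)+o(1)=0.7390\ldots+o(1)$$
*as $r\to\infty$, even on $\{0,1\}$-matrices with $\lambda=0$.*

## 5 Discussion

The attention curve sets the cost of not knowing who will bid. It also changes the form of a good algorithm. A balancing rule turns a tiny difference in bids into a large difference in exposure, and Theorem 5 shows that an arrival sequence can exploit this throughout the bidding period.

Several problems remain open.

- The characterization (1) is exact, but we have no closed form for $\rho(a)$.
- For the logarithmic curve we only place the limiting optimal ratio in $[0.8,0.884]$ (Appendix B.2).
- The advantage of SHADOW is asymptotic in $r$. At the target $r=6$ used by Fiez et al., Theorem 1 gives the better guarantee, and the optimal ratio is unknown.

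## References

- S. Banerjee, R. N. Deo-Campo Vuong, R. Kleinberg (2026a). Water-filling is universally minimax optimal. arXiv:2603.26893.
- S. Banerjee, R. N. Deo-Campo Vuong, R. Kleinberg (2026b). Majorization minimax optimality. arXiv:2612.04735.
- S. Barman, O. Fawzi, P. Fermé (2021). Tight approximation guarantees for concave coverage problems. STACS.
- N. Buchbinder, K. Jain, J. Naor (2007). Online primal-dual algorithms for maximizing ad-auctions revenue. ESA.
- G. Cabanac, T. Preuss (2013). Capitalizing on order effects in the bids of peer-reviewed conferences to secure reviews by expert referees. JASIST.
- C. Chan, V. Farias (2009). Stochastic depletion problems. Math. Oper. Res.
- M. Conforti, G. Cornuéjols (1984). Submodular set functions, matroids and the greedy algorithm. Discrete Appl. Math.
- N. Devanur, Z. Huang, N. Korula, V. Mirrokni, Q. Yan (2013). Whole-page optimization and submodular welfare maximization with online bidders. EC.
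- N. Devanur, K. Jain (2012). Online matching with concave returns. STOC.
- T. Fiez, N. B. Shah, L. Ratliff (2020). A SUPER\* algorithm to optimize paper bidding in peer review. arXiv:2007.07079.
- D. Foster, A. Rakhlin, K. Sridharan (2018). Online learning: sufficient statistics and the Burkholder method. COLT.
- B. Kalyanasundaram, K. Pruhs (2000). An optimal deterministic algorithm for online b-matching. Theoret. Comput. Sci.
- R. Karp, U. Vazirani, V. Vazirani (1990). An optimal algorithm for on-line bipartite matching. STOC.
- T. Kesselheim, M. Molinaro, K. Patton, S. Singla (2026). Online algorithms via minimax and posterior matching. arXiv:2608.01616.
- G. G. Lorentz (1951). On the theory of spaces Λ. Pacific J. Math.
- A. Mehta, A. Saberi, U. Vazirani, V. Vazirani (2007). AdWords and generalized online matching. J. ACM.
- J. Naor, D. Wajc (2014). Near-optimum online ad allocation for targeted advertising. arXiv:1409.8670.
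- K. Patton (2026). Online allocation with concave, diminishing-returns objectives. SODA.
- I. Rozencweig et al. (2023). Mitigating skewed bidding for conference paper assignment. arXiv:2303.00435.
- R. Udwani (2024). Optimality of non-adaptive algorithms in online submodular welfare maximization with stochastic outcomes. arXiv:2403.18059.

## Appendix A: Proofs

We use the triangle inequality for Lorentz norms (Lorentz, 1951). If $V$ is continuous, concave and non-decreasing with $V(0)=0$, then
$$\mathcal N_V(X)=\int_0^\infty V\Big(\sum_j\mathbb P(X_j>t)\Big)dt$$
is positively homogeneous and subadditive on finite tuples $X=(X_j)$ of bounded non-negative functions of $U$.

### A.1 Proof of Theorem 1: The Exact Ratio of SUPER\*

**Coupling.** Run SUPER\* and an optimal policy, whose quantities carry a star, with the same independent uniform variables $U_{i,j}$. The bid indicator is $B_{i,j}=\mathbf 1\{U_{i,j}\le S_{i,j}w_{\pi_i(j)}\}$, and $B^*_{i,j}$ is defined likewise. Since $\Delta$ is non-negative and non-increasing,
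$$\gamma_p(g_j^*)-\gamma_p(g_j)\le\Delta(g_j)(g_j^*-g_j)^+\le\sum_i\Delta(g_{i-1,j})(B^*_{i,j}-B_{i,j})^+ .$$
Given the past and both orderings, $(B^*_{i,j}-B_{i,j})^+$ has mean $S_{i,j}(w_{\pi_i^*(j)}-w_{\pi_i(j)})^+$. Adding the reviewer-side terms gives
$$\mathrm{OPT}-\mathbb E[\mathcal G]\le\mathbb E\sum_{i,j}\alpha_{i,j}\big(w_{\pi^*_i(j)}-w_{\pi_i(j)}\big)^+ .$$
Also $\mathbb E[\mathcal G]=d\gamma_p(0)+\mathbb E\sum_{i,j}\alpha_{i,j}w_{\pi_i(j)}$.

**Bounding the loss on one reviewer.** For part (a) it remains to show that, whenever $\alpha_1\ge\dots\ge\alpha_d\ge0$,
$$\sum_j\alpha_j(w_{\pi^*(j)}-w_j)^+\le(1/\kappa_d-1)\sum_j\alpha_jw_j .$$
Both sides are linear in $\alpha$, so we may take $\alpha$ to be the indicator of $\{1,\dots,N\}$. Suppose $k$ terms on the left are positive. Their starred weights sum to at most $W(k)$, and their unstarred weights sum to at least $W(N)-W(N-k)$. Hence the left side is at most $W(k)+W(N-k)-W(N)\le(1/\kappa_d-1)W(N)$.

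**Construction for part (b).** Let $m\le k$ attain $\kappa_d$, and fix $\varepsilon\in(0,1)$. Take $m$ popular papers and $k$ niche papers. Any others have similarity zero throughout.

First come $n_1=\lfloor(1-\varepsilon)mr/W(m)\rfloor$ reviewers with $k+m$ distinct similarities in $[1-\varepsilon,1]$. The largest $m$ values rotate cyclically among the popular papers, and the rest go to the niche papers. Then, for each popular paper, $r$ reviewers arrive with similarity one to that paper alone.

**Completing the bound.** SUPER\* sorts by similarity until some paper has $r$ bids. Under that order, every paper has expected first-phase count at most $(1-\varepsilon)r+O(1)$. So with probability $1-o(1)$ the order is used throughout the first phase, and
$$\mathbb E[\mathcal G]\le mr+n_1\big(W(k+m)-W(m)\big)+o(r)\le mr\frac{W(k+m)}{W(m)}+o(r).$$
The benchmark can rotate the niche papers through the top $k$ positions. Since $W(k)/k\le W(m)/m$, each of them has expected count at most $(1-\varepsilon)r+O(1)$. Therefore
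$$\mathrm{OPT}\ge mr+(1-\varepsilon)^2mr\frac{W(k)}{W(m)}-o(r).$$
Let $r\to\infty$ and then $\varepsilon\to0$. ∎

### A.2 Proof of Corollary 1: The Two Families of Curves

For a power law, flatness gives
$$W(k)+W(m)\le\frac{k^a+m^a}{(k+m)^a}W(k+m)\le2^{1-a}W(k+m),$$
and the ratio of the outer terms tends to one as $k=m\to\infty$.

Now take the logarithmic curve. By concavity, the worst split of $k+m$ is the most even one, and $2W(2k+1)\ge W(2k)+W(2k+2)$. It therefore suffices to minimize $W(2k)/(2W(k))$. For $k=1,\dots,5$ its values, rounded, are $0.8155$, $0.7853$, $0.7754$, $0.7717$ and $0.770497$.

This quotient is the $w$-weighted average of the numbers $e_j=(w_{2j-1}+w_{2j})/(2w_j)$ over $j\le k$. Direct evaluation gives $e_6,\dots,e_9>0.7708$. For $j\ge10$ we have $e_j\ge\ln(j+1)/\ln(2j+2)>0.775$. Hence the minimum is at $k=5$. ∎

### A.3 Proof of Theorem 2: The Guarantee for SHADOW

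We state two lemmas, prove the theorem, and then prove the lemmas. For an arrival sequence, define
$$D=\min_{p\in[0,1]^d}\Big\{r\sum_j(1-p_j)+\sum_i\|S_ip+\ell_i\|\Big\}.\tag{4}$$

**Lemma 1.** *If $g$ is a sum of independent Bernoulli variables with mean $x$, then $\mathbb E\min\{g,r\}\ge(1-\frac1{2\sqrt r})\min\{x,r\}$. Moreover, $(1-\frac1{2\sqrt r})D\le\mathrm{OPT}\le D$.*

**Lemma 2.** *Under the hypotheses of Theorem 2, every step for reviewer $i$ satisfies $\int_0^\infty W(M(t))\,dt\le R\,\|S_i\psi+\ell_i\|$.*

**Bounding the benchmark.** Fix a step and drop the index $i$. Concavity gives $W(x)\le W(M(t))+\eta(t)(x-M(t))$ for all $x\ge0$. Put $x=\#\{j:S_jp_j+\ell_j>t\}$ and integrate over $t$. For every $p\in[0,1]^d$ this yields
$$\|Sp+\ell\|\le\int_0^\infty\big(W(M)-M\eta\big)dt+\sum_j\int_0^{S_jp_j+\ell_j}\eta\,dt
=c+\sum_j\int_0^{p_j}S_j\eta(S_jy+\ell_j)\,dy,\tag{5}$$
where the equality defines a number $c$ independent of $p$. Substituting $p_j=Y_{\psi_j}$ in that equality and taking expectations gives
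$$c+\sum_j\int_0^1Q(\psi_j,y)\,S_j\eta(S_jy+\ell_j)\,dy=\int_0^\infty W(M)\,dt.\tag{6}$$

Let $C$ be the running sum of $\delta c$ over the steps. Each $\eta$ is non-decreasing, hence so is each $L_j$. Summing (5) with weights $\delta$, at the end of the process we get
$$D\le C+\sum_j\min_{p_j}\Big\{r(1-p_j)+\int_0^{p_j}L_j\Big\}=C+\sum_j\int_0^1\min\{r,L_j(y)\}\,dy.\tag{7}$$

**The potential.** Let $A$ be the running sum of $\delta\sum_j\ell_jw_{\pi(j)}$, and put
$$\Phi=\sum_j\big(\min_\psi\phi_j(\psi)-r\big)+RA-C .$$
By (2), $\int_0^1(1-Q(\psi,y))\,dy\le(1-\psi)K(b)\le(1-\psi)R$. Hence $\Phi\ge0$ initially.

One step adds to $\phi_j$ the function
$$\chi_j(\psi)=R\psi\,\delta S_jw_{\pi(j)}-\int_0^1Q(\psi,y)\zeta_j(y)\,dy,$$
where $\zeta_j(y)$ is the decrease in $(r-L_j(y))^+$. Thus $0\le\zeta_j(y)\le\delta S_j\eta(S_jy+\ell_j)\le\delta$.

By (2), $\chi_j$ is a difference of two non-decreasing $R\delta$-Lipschitz functions, so it is $R\delta$-Lipschitz. Strong convexity gives $\phi_j(\psi)\ge\phi_j(\psi_j)+\varepsilon(\psi-\psi_j)^2$. Consequently $\min\phi_j$ changes by at least $\chi_j(\psi_j)-R^2\delta^2/(4\varepsilon)$.

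Sum over $j$, and use (6), the choice of $\pi$, and Lemma 2. The change in $\Phi$ is at least
$$\delta\Big(R\|S\psi+\ell\|-\int_0^\infty W(M)\,dt\Big)-\frac{dR^2\delta^2}{4\varepsilon}\ge-\frac{dR^2\delta^2}{4\varepsilon}.$$
The total loss is at most $\sum_idR^2/(4\varepsilon T_i)\le d\varepsilon$. So $\Phi\ge-d\varepsilon$ at the end.

**Completing the bound.** Evaluate $\phi_j$ at $0$ if $x_j\ge r$, and at $1$ otherwise. In both cases,
$$\min\phi_j-r\le R\min\{x_j,r\}-\int_0^1\min\{r,L_j\}\,dy+\varepsilon .$$
Together with (7), this gives $R\big(\sum_j\min\{x_j,r\}+A\big)\ge D-2d\varepsilon$. The expected reviewer-side gain is $A$. The state of the algorithm is deterministic, so each $g_j$ is a sum of independent Bernoulli variables with mean $x_j$. Lemma 1 finishes the proof. ∎

**Proof of Lemma 1.** By thinning the Bernoulli variables we may assume $x\le r$. Since $\mathrm{Var}(g)\le x$,
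$$2\,\mathbb E(g-r)^+=\mathbb E|g-r|-(r-x)\le\sqrt{x+(r-x)^2}-(r-x)\le x/\sqrt r .$$
The last inequality follows by squaring, because $1\le2(r-x)/\sqrt r+x/r$. This proves the first claim.

The bound $\min\{g_j,r\}\le r(1-p_j)+p_jg_j$ gives $\mathrm{OPT}\le D$. By the minimax theorem, $D$ is the maximum, over a distribution of orderings for each reviewer, of $\sum_j\min\{\mathbb Eg_j,r\}$ plus the expected reviewer-side gain. Sampling these orderings independently gives the remaining inequality. ∎

**Proof of Lemma 2.** Let $X_j=S_jY_{\psi_j}+\ell_j$ and $z_j=S_j\psi_j+\ell_j$. We must show that $\mathcal N_W(X)\le R\|z\|$.

*General rows.* If $z_j=0$ then $X_j=0$, so discard those papers. Number the rest so that $z_1\ge z_2\ge\cdots$, and append a zero. Then
$$X=\sum_N(z_N-z_{N+1})\,Z^{(N)},\qquad Z^{(N)}_j=\mathbf 1\{j\le N\}\,X_j/z_j .$$
Since $\|z\|=\sum_N(z_N-z_{N+1})W(N)$, it suffices to prove $\mathcal N_W(Z^{(N)})\le RW(N)$.

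Each $X_j/z_j$ is a convex combination of $Y_{\psi_j}/\psi_j$ and $Y_1=1$, and equals the latter if $\psi_j=0$. By convexity of $\mathcal N_W$, we may therefore assume $Z_j^{(N)}=Y_{\psi'_j}/\psi'_j$ for some panel $\boldsymbol\psi'$. Flatness gives $W(Nx)\le x^aW(N)$ for $x\in[0,1]$. Hence $\mathcal N_W(Z^{(N)})\le W(N)\Lambda(b;\boldsymbol\psi')\le RW(N)$.

*Binary rows.* We first claim that $1\ge G_1\ge G_2\ge\dots\ge0$ implies
$$W\Big(\sum_jG_j\Big)\le\sum_jw_jG_j^a.\tag{8}$$
Drop the zero terms, and let $x=\sum_jG_j$ and $N(v)=\#\{j:G_j>v\}$. The function $N$ is the average of the functions $(x/G_j)\mathbf 1_{[0,G_j)}$ with weights $G_j/x$. Concavity and then flatness give
$$\sum_jw_jG_j^a=\int_0^1W(N(v))\,d(v^a)\ge\sum_j\frac{G_j}x\,G_j^a\,W(x/G_j)\ge W(x).$$

Now number the papers of nonzero similarity in decreasing order of $\psi_j$. Apply (8) to $G_j=Q(\psi_j,y)$ and integrate over $y$. Weak admissibility says that $\int_0^1Q(\psi,y)^ady\le R\psi$, so $\mathcal N_W((S_jY_{\psi_j})_j)\le R\|S\psi\|$. On a binary row one ordering sorts both $S\psi$ and $\ell$. Since $R\ge1$,
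$$\mathcal N_W(X)\le R\|S\psi\|+\|\ell\|\le R\|z\|.\qquad∎$$

### A.4 Proof of Theorem 3: The Optimal Online Ratio

Theorem 2 gives both lower bounds, once its additive error is absorbed. If some arriving row is nonzero, $\mathrm{OPT}$ is at least the smallest positive similarity in the pool, and $2d\varepsilon$ can be made negligible against that number. Otherwise SHADOW is optimal.

For the upper bounds, fix $0<R<1/\rho(a)$. We build instances with $\lambda=0$ on which every online algorithm obtains at most $\mathrm{OPT}/R$ for all large $r$. For binary matrices, take $R<1/\rho_{\rm bin}(a)$ and use only panels whose entries are all equal.

Given integers $m<J$, let $\mathcal P=\{p\in[0,1]^J:p_1=\dots=p_m=0\}$. For $p\in\mathcal P$, let $b_p(u)=p_{\lceil mu\rceil}$ if $u\le J/m$, and $b_p(u)=1$ otherwise. The formulas for $K$ and $\Lambda$ make sense for $b_p$ even if it is not monotone. We have $mK(b_p)=\sum_q(1-p_q)$, and $Y_{1-m/k}$ is a uniform draw from $p_1,\dots,p_k$.

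**Lemma 3.** *The supremum in (1) is attained. Moreover, there are integers $m<J$, panels $\boldsymbol\psi^1,\dots,\boldsymbol\psi^H$ with entries in $\{1-m/k:m<k\le J\}$, a probability vector $(\mu_0,\dots,\mu_H)$ with $\mu_0>0$, and $R'>R$, such that*
$$\mu_0K(b_p)+\sum_{h=1}^H\mu_h\Lambda(b_p;\boldsymbol\psi^h)\ge R'\qquad\text{for all }p\in\mathcal P.\tag{9}$$

The proof is at the end of this section.

**Construction.** Repeating all entries of a panel equally often does not change $\Lambda$. So we may assume that the panels have a common length $N$, as large as we like, and that the multiplicity $n_{h,k}$ of $1-m/k$ in panel $h$ is divisible by $k$. Let $s_h$ be the smallest entry of panel $h$, and set
$$A_h=\frac{Nm\,\mu_h}{\mu_0\,s_h\,W(N)} .$$

The papers form $T\ge J$ *generations*, each consisting of $N$ *cohorts* of $J$ papers. Independently in each cohort, assign the labels $1,\dots,J$ uniformly at random. Papers with label at most $m$ are popular.

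Reviewers arrive in rounds $\tau=0,\dots,T-J$. A *row of type $h$* in round $\tau$ is specified by choosing, for each $k\in\{m+1,\dots,J\}$, a set of $n_{h,k}/k$ cohorts of generation $\tau+k$. In those cohorts, the papers with label at most $k$ get similarity $s_h/(1-m/k)\le1$. All other papers get similarity zero. If the panel is constant, the row has entries in $\{0,1\}$.

If there are $\nu_h$ such choices, each occurs $\lfloor rA_h/\nu_h\rfloor$ times in the round, in an order fixed in advance. After the last round, each popular paper receives $r$ reviewers with similarity one to it alone. The pool contains enough copies of every row that any labeling could produce, and copies are used in a fixed order, so reviewer identities reveal nothing further.

**Bounding the online gain.** In round $\tau$, condition on all labels in generations up to $\tau+m$, and on the labels exceeding $k$ in generation $\tau+k$ for $m<k\le J$. This determines every row seen so far, and the remaining labels are uniform and independent of the algorithm's history.

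A paper of positive similarity in generation $\tau+k$ is therefore non-popular with probability $1-m/k$. Whatever the ordering, a row of type $h$ yields at most $s_hW(N)$ expected bids on non-popular papers. Averaged over the labels,
$$\mathbb E[\mathcal G]\le rTNm+rT\sum_hA_hs_hW(N)=\frac{rTNm}{\mu_0}.\tag{10}$$

**Bounding the benchmark.** All labelings give isomorphic instances. By Lemma 1, as $r\to\infty$ the quantity $\mathrm{OPT}/r$ tends to the value of (4) with $r=1$, with weight $A_h/\nu_h$ on each row of type $h$, and with weight one on each singleton row.

Add to this minimization the rounds $\tau=T-J+1,\dots,T-1$, reading generations modulo $T$. The minimum rises by at most a constant independent of $T$.

For a popular paper, the term $1-p_j$ and its singleton row sum to one, and all other terms are non-decreasing in $p_j$. So we may take $p_j=0$. The objective is convex. It is invariant under cyclic shifts of the generations and under label-preserving permutations of the cohorts within a generation. By averaging, some minimizer depends only on the label, and is thus described by some $p\in\mathcal P$.

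Let $G_{h,p}(t)$ be the average of probabilities that appears in $\Lambda(b_p;\boldsymbol\psi^h)$. In a row of type $h$, exactly $NG_{h,p}(t)$ papers have similarity times price exceeding $s_ht$. The minimum therefore equals
$$\frac{TNm}{\mu_0}\min_{p\in\mathcal P}\Big\{\mu_0K(b_p)+\sum_h\mu_h\int_0^{1/s_h}\frac{W(NG_{h,p}(t))}{W(N)}\,dt\Big\}.\tag{11}$$

**Completing the bound.** For the power law, $W(Nx)/W(N)\to x^a$ uniformly on $[0,1]$. By (9), the minimum over $\mathcal P$ in (11) exceeds $R$ for large $N$. Fix such an $N$, and then take $T$ large enough to absorb the added rounds. Comparison with (10) gives $\mathbb E[\mathcal G]\le\mathrm{OPT}/R$ for all large $r$. This holds on average over the labelings, hence for one of them. ∎

**Proof of Lemma 3.** Identify profiles that agree almost everywhere. By Helly's theorem they form a compact subset of $L^1_{\rm loc}$. On this set $K$ is lower semicontinuous by Fatou's lemma. For a panel with entries below one, $\Lambda(\cdot\,;\boldsymbol\psi)$ is continuous by dominated convergence.

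If $K(b)<\infty$, then (2) and dominated convergence show that $\Lambda(b;\cdot)$ is continuous on $(0,1]^N$. So admissibility need only be tested on panels with rational entries in $(0,1)$. For each level, the admissible profiles thus form an intersection of closed subsets of a compact set. These intersections are nested, so the supremum in (1) is attained.

At our level $R$ the intersection is empty, so finitely many rational panels already make it empty. Choose $m$ and $J$ so that all their entries have the form $1-m/k$ with $m<k\le J$.

On the polytope of non-decreasing $p\in\mathcal P$, the functions $K(b_p)$ and $\Lambda(b_p;\boldsymbol\psi^h)$ are continuous and convex, the latter by Lorentz's inequality with $V(x)=x^a$. Their maximum exceeds $R$ everywhere. The minimax theorem gives (9) on this polytope, and a small perturbation makes $\mu_0>0$.

Finally, sorting an arbitrary $p\in\mathcal P$ increasingly preserves $K(b_p)$ and does not increase any count $\#\{q\le k:p_q>y\}$. Hence (9) holds on all of $\mathcal P$. ∎

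### A.5 Proof of Theorem 4: Evaluating the Constants

Let $\varrho=\sigma\int_0^{\theta_a}\theta^{-a}(1-\theta)^ad\theta$. The derivative of $\theta^{1-a}(1-\theta)^a$ is $\theta^{-a}(1-\theta)^a-a\theta^{-a}(1-\theta)^{a-1}$. By (3), $\varrho$ is therefore the expression in part (a). We use the beta integral
$$\sigma\int_x^y(v-x)^a(y-v)^{-a}dv=y-x\qquad(x\le y),\tag{12}$$
which also holds with the two exponents exchanged.

**Part (a): an optimal profile.** Let $R=1/\varrho$ and define $b$ on $[1,\infty)$ by
$$b\Big(\frac1{1-\theta}\Big)=R\sigma\int_0^{\min\{\theta,\theta_a\}}v^{-a}(1-v)^a\,dv .$$
It reaches one at $\theta=\theta_a$. In (2) substitute $y=b(1/(1-\theta))$, so that $u_b(y)=1/(1-\theta)$ and $Q(\psi,y)=(\psi-\theta)^+/(1-\theta)$. Then $K(b)=R$ by (3), and by (12),
$$\psi\,\Lambda(b;\psi)=\int_0^1Q(\psi,y)^ady\le R\sigma\int_0^\psi(\psi-\theta)^a\theta^{-a}d\theta=R\psi .$$
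Hence $\rho_{\rm bin}(a)\ge\varrho$.

**Part (a): the converse.** Let $V=1/(1-\theta_a)$. By (12), every $u\ge1$ satisfies
$$V\le u+\sigma\int_1^V\big((v-u)^+\big)^a(V-v)^{-a}dv .$$
For any profile with $K(b)<\infty$, put $u=u_b(y)$ and integrate over $y$. Since $(v-u_b(y))^+=v\,Q(1-1/v,y)$,
$$V\le K(b)+\sigma\int_1^V(V-v)^{-a}v^{a-1}(v-1)\,\Lambda(b;1-1/v)\,dv.\tag{13}$$
The substitution $v=V(1-\theta)$ shows that the weight multiplying $\Lambda$ has total mass $V\varrho-1$. Weak $R$-admissibility therefore implies $V\le RV\varrho$, so $\rho_{\rm bin}(a)\le\varrho$. For $a=\frac12$ we have $\sigma=2/\pi$ and $\theta_a=\frac12$.

**Part (b).** Clearly $\rho(a)\le\varrho$. If equality held, Lemma 3 would give an $R$-admissible profile with $R=1/\varrho$. Then (13) forces $\Lambda(b;\psi)=R$ for almost every $\psi\in(0,\theta_a)$.

Write $G_\psi(t)=\mathbb P(Y_\psi>t\psi)$, and take two such values $\psi$ and $\psi'$. By strict concavity of $x^a$, the panel $(\psi,\psi')$ has $\Lambda>R$ unless $G_\psi=G_{\psi'}$ almost everywhere. So all these functions agree. But $G_\psi\le\mathbb P(Y_\psi>0)\le\psi$, and $\psi$ can be arbitrarily small. The common function is then zero, contradicting $\Lambda(b;\psi)=R$.

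**Part (c).** Take $b(u)=\min\{1,(u-1)^+/c\}$, so that $K(b)=1+c/2$, and let $z_0=1+1/c$. By (2),
$$G_\psi(t)=\psi\big(1-ct(1-\psi)\big)^+\,\mathbf 1\{t<1/\psi\}.$$
If $\psi\le1/z_0$, then $G_\psi\le G_{1/z_0}$. So it suffices to consider entries $\psi=1/z$ with $1\le z\le z_0$. For a weight $\omega(t)=1+\beta t^q$,
$$E(z):=\int_0^\infty G_{1/z}\,\omega\,dt=1+\frac{\beta z^q}{q+1}-c(z-1)\Big(\frac12+\frac{\beta z^q}{q+2}\Big).$$
By Hölder's inequality, every panel satisfies
$$\Lambda\le\Big(\max_{1\le z\le z_0}E(z)\Big)^a\Big(\int_0^{z_0}\omega^{-a/(1-a)}dt\Big)^{1-a}.$$

For $a=\frac12$, take $c=\frac35$ and $\omega=1+t^4/5$. Then
$$E(z)=\tfrac{26}{25}-\tfrac1{50}(z-1)\big[(z^2-z-2)^2+(z-3)^2\big]\le\tfrac{26}{25},$$
$$\int_0^{8/3}\frac{dt}{\omega}\le\frac{5^{1/4}\pi}{2\sqrt2}-\int_{8/3}^\infty\frac{4\,dt}{t^4}<1.6 .$$
So $\Lambda^2\le1.664<(13/10)^2=K(b)^2$.

For $a=\frac35$, take $c=\frac12$ and $\omega=1+t^2/2$. Then
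$$E(z)=\tfrac76-\tfrac1{48}(z-1)(z-2)(3z-2)\le\tfrac{19}{16},\qquad\int_0^3\omega^{-3/2}dt=\sqrt{18/11}.$$
So $\Lambda^5\le(19/16)^3\cdot\frac{18}{11}<2.75<(5/4)^5=K(b)^5$. ∎

### A.6 Proof of Theorem 5: Suboptimality of Balancing

**Intuition.** The papers that will lose their audience soonest receive a small head start. A balancing rule then keeps them at the bottom of every list, while the benchmark reverses the list.

**Construction.** Fix an integer $N$, a small $\varepsilon>0$ and a large integer $H$. Group $s\in\{1,\dots,N\}$ has $n_s=\lceil Hw_s\rceil$ papers. First give each paper of group $s$ exactly $\lfloor s\varepsilon r/N\rfloor$ bids, using reviewers with similarity one to it alone. Set
$$\tau(y)=\frac1{\pi y\sqrt{1-y}},\qquad\tau_k=\frac1N\,\tau\Big(\frac{k-1/2}N\Big),\qquad x_s=\sum_{k=s}^N\tau_k .$$
Then run stages $k=N,N-1,\dots,1$. Stage $k$ has $\lfloor rH\tau_k\rfloor$ reviewers. Each has similarity one to a single paper from each of the *live* groups $1,\dots,k$, taken cyclically within the group, and similarity zero to all others.

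**Bounding the gain of a balancing rule.** Consider the ideal process in which the paper from group $s$ is always shown in position $s$. Choose $H$ so that $x_1|1-Hw_s/n_s|<\varepsilon/(3N)$ for all $s$.

By Kolmogorov's inequality, with probability $1-o(1)$ the following holds for all $\xi$ at once. After $\xi rH$ reviewers of the stages, the count of each paper in a live group $s$ differs from $r(\xi+s\varepsilon/N)$ by less than $r\varepsilon/(2N)$. On this event the live counts are strictly ordered by group, and they stay below $r$ while $\xi\le1-2\varepsilon$. Up to that time a balancing rule coincides with the ideal process.

Group $s$ is live only while $\xi\le x_s$. Each of its papers therefore has expected gain at most $r\min\{1,x_s+2\varepsilon\}+o(r)$.

**Bounding the benchmark.** In stage $k$, show group $s$ in position $k+1-s$. By Lemma 1, each paper of group $s$ then has expected gain at least $r\min\{1,y_sHw_s/n_s\}-o(r)$, where
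$$y_s=\sum_{k=s}^N\tau_k\sqrt{\frac s{k+1-s}} .$$

**Completing the bound.** Let $r\to\infty$, then $H\to\infty$, then $\varepsilon\to0$. The upper limit of the ratio is at most
$$\frac{\sum_sw_s\min\{1,x_s\}}{\sum_sw_s\min\{1,y_s\}} .$$
Now let $N\to\infty$ with $s/N\to z\in(0,1)$. The weights $w_s/W(N)$ converge to the measure $d\sqrt z$. By Fatou's lemma and the substitution $y=z+(1-z)\sin^2\varphi$,
$$\liminf y_s\ge\int_z^1\frac{\sqrt z\,dy}{\pi y\sqrt{(1-y)(y-z)}}=1 .$$
Also $x_s\to\int_z^1\tau=\frac2\pi\operatorname{arcsech}\sqrt z$. The quotient therefore tends to
$$\int_0^1\operatorname{sech}\frac{\pi\xi}2\,d\xi=\frac2\pi\arctan\Big(\sinh\frac\pi2\Big).\qquad∎$$

## Appendix B: Additional Results

### B.1 Flatness of the Curves

The function $xW'(x)-aW(x)$ is non-decreasing between consecutive integers. So a curve is $a$-flat if and only if $F_k=kw_{k+1}-aW(k)\ge0$ for all $k$. Here $F_0=0$ and
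$$F_k-F_{k-1}=(1-a)w_k-k(w_k-w_{k+1}).$$
For $w_k=k^{a-1}$, this increment is non-negative by the mean value theorem.

For the logarithmic curve and $a=\frac35$, direct evaluation gives $F_1,\dots,F_6>0.01$. For $k\ge7$ the increment is positive, because
$$k\Big(1-\frac{w_{k+1}}{w_k}\Big)\le\frac k{(k+1)\ln(k+2)}<\frac25 .$$
The last inequality is checked directly for $7\le k\le10$, and follows from $\ln13>\frac52$ for larger $k$.

### B.2 Bounds for the Logarithmic Curve

Theorems 2 and 4(c) give $\liminf_r\mathrm{CR}_r\ge\frac45$.

For an upper bound, take ten papers and $\lambda=0$. First, $n_1=\lceil4r/W(4)\rceil$ reviewers arrive with similarity one to all of them. Then six uniformly random papers each receive $r$ reviewers with similarity one to that paper alone. An online algorithm has expected gain at most $6r+\frac25n_1W(10)$. Rotating the other four papers through the top four positions gives $\mathrm{OPT}=10r-o(r)$. Hence
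$$\limsup_{r\to\infty}\mathrm{CR}_r^{\rm bin}\le\frac35+\frac{4\,W(10)}{25\,W(4)}<0.884 .$$

### B.3 Time Complexity of SHADOW

Any admissible profile can be replaced by a step profile at an arbitrarily small cost in $R$. First replace $b$ by $\min\{1,(1+\xi)b\}$ for a small $\xi>0$. This multiplies $\Lambda$ by at most $1+\xi$, does not increase $K$, and makes $b=1$ beyond some point $u_0$. Then round down to multiples of $1/q$. This does not increase $\Lambda$ and adds at most $u_0/q$ to $K$.

For the resulting profile, each $\phi_j$ is piecewise quadratic with at most $q+1$ pieces, and each step adds at most $d(q+1)$ breakpoints to each $L_j$. The number of arithmetic operations is thus polynomial in $n$, $d$, $q$ and $1/\varepsilon$.
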